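# A sharp symmetry threshold for relaxation labeling with Gaussian compatibilities and many labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxation labeling has a Liapunov function when the compatibilities are symmetric. We determine how much symmetry it needs on large random problems. There are $n$ objects and $m$ labels, the compatibilities are Gaussian, and each has correlation $\eta$ with its transpose. We let $n$, and then $m$, tend to infinity. For every $\eta>0$, some unambiguous labeling is strictly consistent at all but a vanishing fraction of the objects. Relaxation can find one if $\eta>1/2$, with $O(\log m)$ evaluations of the support. If $\eta<1/2$, no process can do so with fewer than $\delta n$ evaluations, for some $\delta=\delta(\eta)>0$, whatever its updating rule, memory or computing power. The least inconsistency of an unambiguous labeling reachable with $o(n)$ evaluations is $\bigl((1-2\eta)_+/3+o(1)\bigr)\sqrt{2\log m}$. It is attained by the known continuous-time models, run on a block triangular part of the matrix. For processes that also use the transposed matrix we obtain an exact variational formula and a second threshold, which lies between $1/3$ and $0.49$.

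*Keywords:* Relaxation labeling; Consistency; Asymmetric compatibilities; Polymatrix games; Phase transitions

## 1. Introduction

A relaxation labeling process improves a tentative labeling by letting every object shift weight toward the labels that its context supports best [1]. Its goal is a consistent labeling in the sense of Hummel and Zucker [2], that is, a Nash equilibrium of a polymatrix game [3]. With symmetric compatibilities the usual schemes have a Liapunov function [2,4]. Torsello and Pelillo [5] proved this for two continuous-time models, and showed that strictly consistent labelings remain local attractors without symmetry. On random asymmetric matrices, however, the classical scheme reached an unambiguous labeling in only 22 of their 100 trials. One would like to know whether better schemes can overcome asymmetry, and how much of it they can tolerate.

Worst-case hardness results for polymatrix games [6] say nothing about typical problems. Random problems have been studied mainly in statistical physics, one dynamics at a time, by simulation and by non-rigorous mean-field methods [7–9]. For partially symmetric two-state networks, changes of behavior have been reported near correlation $0.5$ [10] and near $0.83$ [11]. Sharp algorithmic thresholds are known for the different task of maximizing a random function [12,13]. Closest to our work are the greedy procedure of Gamarnik and Li [14] for finding a large submatrix, and the proof by Bhamidi, Gamarnik and Gong [15] that it is optimal among online algorithms. Lower bounds on matrix–vector products are also known for eigenvector problems [16] and for zero-sum matrix games [17].

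In this paper we settle the question for Gaussian problems with many labels. We allow any process that learns about the matrix $R$ by evaluating supports $Rv$, and call it *one-way*. A *two-way* process may also evaluate $R^{\mathsf T}v$. The table gives the least inconsistency of an unambiguous labeling, in units of $\sqrt{2\log m}$, when $n\to\infty$ and then $m\to\infty$.

| Labelings | Least inconsistency | Zero exactly when |
|---|---|---|
| All | $(1-\sqrt{1+\eta})_+$ | $\eta\ge0$ |
| Found in $o(n)$ two-way rounds | $E(\eta)$, see Eq. (8) | $\eta\ge\eta_*$, where $1/3\le\eta_*\le0.49$ |
| Found in $o(n)$ one-way rounds | $(1-2\eta)_+/3$ | $\eta\ge1/2$ |

For $0<\eta<1/2$, therefore, nearly consistent unambiguous labelings exist but are out of reach of relaxation. Some limit on the number of rounds is needed, since $nm$ rounds reveal the whole matrix. We make no claim about exact consistency for a fixed number of labels.

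Our optimal one-way process is greedy in the manner of Ref. [14]. The main new step is the converse. It shows that an arbitrary adaptive process behaves as if it fixed the labels in some order. It also bounds how the support is shared among the objects, and not only its total.

Section 2 describes the model and determines which labelings exist. Section 3 defines the processes. Section 4 proves the lower bound, and Section 5 matches it. Section 6 returns to the schemes of Ref. [5], and Section 7 lists what remains open.

## 2. Consistency and random compatibilities

A weighted labeling is a vector $p=(p_1,\dots,p_n)\in\mathbb R^{nm}$ in which each $p_i$ is a probability vector over the $m$ labels. These vectors form a polytope $K$, whose vertex set $K^*$ consists of the unambiguous labelings. The support is $q=Rp$, that is,
$$q_i(\lambda)=\sum_{j,\mu}r_{ij}(\lambda,\mu)\,p_j(\mu).$$
Object $i$ is *consistent* if $p_i\cdot q_i=\max q_i$. It is *strictly consistent* if, in addition, only one label attains the maximum. The *inconsistency* of $p$ is
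$$\Delta(p)=\frac1n\sum_i\bigl(\max q_i-p_i\cdot q_i\bigr).\tag{1}$$
It vanishes exactly at the consistent labelings of Ref. [2]. We write $\nu(p)$ for the fraction of inconsistent objects. With $|\cdot|$ the Euclidean norm, we put $D(p)=|p|^2/n$, which equals 1 exactly on $K^*$.

For $-1\le\eta\le1$ we take $R=X/\sqrt n$, where $X$ is a centered Gaussian matrix of order $nm$ with
$$\mathbb E\,X_{ab}X_{cd}=\delta_{ac}\delta_{bd}+\eta\,\delta_{ad}\delta_{bc}.\tag{2}$$
Thus distinct coefficients $r_{ij}(\lambda,\mu)$ and $r_{ji}(\mu,\lambda)$ have correlation $\eta$, and different pairs are independent. The value $\eta=1$ gives symmetric compatibilities, and $\eta=0$ gives independent ones. Adding a constant to all coefficients, to make them positive, changes neither $\Delta$ nor $\nu$. The law of $X$ is invariant under orthogonal changes of basis. For fixed $p\in K^*$,
$$\operatorname{Cov}(q)=I+\eta\,pp^{\mathsf T}/n\preceq2I.\tag{3}$$

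Throughout, $m\ge8$ and $\kappa=\sqrt{2\log m}$. The letter $C$ denotes absolute constants. "With high probability" (w.h.p.) refers to $n\to\infty$ with all other parameters fixed. We use three standard facts. See Ref. [18] for the first two, and Refs. [16,19] for uses of the third.

**(G1)** If $Z$ is Gaussian with covariance at most $s^2I$ and $f$ is 1-Lipschitz, then $\mathbb P(f(Z)\ge\mathbb Ef(Z)+x)\le e^{-x^2/2s^2}$ for $x\ge0$.

**(G2)** An $a\times b$ matrix of independent centered Gaussians with variances at most 1 has operator norm at most $\sqrt a+\sqrt b+x$, except with probability $e^{-x^2/2}$.

**(G3)** Suppose that linear forms in a Gaussian vector are observed in turn, each form being chosen from the earlier observations. The conditional law of the vector is then the one obtained by treating the forms as fixed.

For $x\in\mathbb R^m$, let $\psi(x)$ be the mean of its $J=\lceil\kappa^2\rceil$ largest entries. Then $\psi(x)\le\max x$, and $\psi$ is $(1/\kappa)$-Lipschitz. A standard Gaussian $Z\in\mathbb R^m$ satisfies
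$$\mathbb E(\max Z-\kappa)^2+\mathbb E(\psi(Z)-\kappa)^2\le C.\tag{4}$$
Indeed, both variables have bounded variance by (G1). The maximum of $r$ independent standard normals has mean $\sqrt{2\log r}+O(1)$, and $\psi(Z)$ is at least the average of the maxima over $J$ disjoint groups of $\lfloor m/J\rfloor$ entries.

For $p\in K^*$, let $o_i=p_i\cdot q_i$ be the support of the label of object $i$. Let $b_i$ be the largest support among its other labels.

**Theorem 2.1.** *Let $-1<\eta\le1$. With high probability,*
$$\Bigl|\min_{p\in K^*}\Delta(p)-\kappa\bigl(1-\sqrt{1+\eta}\bigr)_+\Bigr|\le C\sqrt\kappa .$$
*If $\eta>0$, then w.h.p. some $p\in K^*$ is strictly consistent at all but a fraction $C/(\eta^2\kappa)$ of the objects.*

**Proof.** Let $\bar o$ be the mean of the $o_i$, and put $Y(p)=\bar o\sqrt{n/(1+\eta)}$. These variables are standard normal. Two labelings that agree on a fraction $\omega$ of the objects give correlation $\omega^2$.

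By a union bound, w.h.p. $Y\le(\kappa+1)\sqrt n$ on $K^*$. For fixed $p$, the quantity $n^{-1}\sum_i\psi(q_i)$ has mean at least $\kappa-C$. By (3) and (G1), it falls more than 2 below its mean with probability at most $m^{-2n}$. Hence w.h.p. $\Delta\ge\kappa(1-\sqrt{1+\eta})-C$ on all of $K^*$.

For the other direction we combine a second moment with concentration, as in Ref. [20]. Let $N$ count the labelings with $Y\ge\kappa\sqrt n$. Then $\mathbb EN\ge1/(C\kappa\sqrt n)$. The Gaussian tail bound for $Y(p)+Y(p')$ gives
$$\mathbb EN^2\le\sum_\omega\binom n{\omega n}m^{(2-\omega)n}\,m^{-2n/(1+\omega^2)}\le2^n,$$
because $(2-\omega)(1+\omega^2)=2-\omega(1-\omega)^2\le2$. Thus $\mathbb P(N>0)\ge2^{-n-o(n)}$. Applying (G1) to both tails of $\max Y$, we get $\max Y\ge(\kappa-2)\sqrt n$ w.h.p.

The expected number of labelings above this last level is at most $e^{2\kappa n}$. For fixed $p$, put
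$$\Psi^2=\sum_i(o_i-\bar o)^2+\sum_i(b_i-\kappa)_+^2 .$$
By (3), $\Psi$ is independent of $Y(p)$ and is a 1-Lipschitz function of a standard Gaussian vector. Its mean is at most $C\sqrt n$, so it exceeds $C\sqrt n+\sqrt{6\kappa n}$ with probability at most $e^{-3\kappa n}$. Consequently, w.h.p. the maximizer of $Y$ satisfies
$$b_i-o_i\le\kappa\bigl(1-\sqrt{1+\eta}\bigr)+\varepsilon_i,\qquad\frac1n\sum_i\varepsilon_i^2\le C\kappa .$$
Averaging gives the first claim, and Markov's inequality gives the second. ∎

## 3. Relaxation processes

**Definition 3.1.** A *one-way process* with $k$ rounds chooses vectors $v_1,\dots,v_k\in\mathbb R^{nm}$ in turn, and is told $Rv_t$ after choosing $v_t$. Each choice is a measurable function of the earlier answers and of a random seed independent of $R$. The last vector must lie in $K$, and is the output. A *two-way process* is also told $R^{\mathsf T}v_t$.

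The initial labeling is part of the seed. The classical scheme [1], which replaces $p_i(\lambda)$ by $p_i(\lambda)q_i(\lambda)/(p_i\cdot q_i)$, is one-way. So are the Euler and Runge–Kutta discretizations of the standard and normalized models of Ref. [5],
$$\dot p_i(\lambda)=p_i(\lambda)\bigl(q_i(\lambda)-p_i\cdot q_i\bigr),\tag{5}$$
$$\dot p_i(\lambda)=p_i(\lambda)\,\frac{q_i(\lambda)-p_i\cdot q_i}{p_i\cdot q_i}.\tag{6}$$
Memory, noise, restarts and a final rounding are all allowed. Relaxation with $R+R^{\mathsf T}$ is two-way, and so is gradient descent on a smoothed version of (1).

Put $\bar\eta=\sqrt{1-\eta^2}$. Set $\vartheta=0$ for one-way processes and $\vartheta=\bar\eta$ for two-way processes. For measurable $w:[0,1]\to[0,1]$, define
$$H(w)=\int_0^1\left(\int_0^x\bigl[(w(x)+\eta w(x'))^2+\vartheta^2w(x')^2\bigr]dx'\right)^{1/2}dx .\tag{7}$$
This functional is continuous in $L^2$. In the two-way case the bracket equals $w(x)^2+2\eta w(x)w(x')+w(x')^2$, and we set
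$$E(\eta)=\sup_w\left\{\int_0^1w-H(w)\right\}.\tag{8}$$

An *$L$-step function* takes constant values $w_1,\dots,w_L\in[0,1]$ on $L$ equal consecutive intervals. For such a function, put
$$h_l=\Bigl(\frac1L\sum_{l'<l}\bigl[(w_l+\eta w_{l'})^2+\vartheta^2w_{l'}^2\bigr]\Bigr)^{1/2},\qquad H_L(w)=\frac1L\sum_lh_l .$$
The bracket is at most 4, so
$$0\le H(w)-H_L(w)\le2/\sqrt L.\tag{9}$$

## 4. The limits of relaxation

Fix an integer $L\ge1$, a number $0<\delta\le1$, and a process with $k\le\delta n$ rounds. We orthonormalize its queries, replacing a redundant query by any new unit direction. This loses no information. Thus $V=[v_1\cdots v_k]$ has orthonormal columns, and the output is
$$p=\sqrt n\,Vc,\qquad|c|^2=D(p)\le1 .$$

### 4.1. Three lemmas

The first lemma splits the support into a Gaussian term and a reaction term.

**Lemma 4.1.** *The process can be realized together with independent standard Gaussian vectors $g_1,g_1',\dots,g_k,g_k'\in\mathbb R^{nm}$, independent of the seed, so that $v_t$ depends only on the seed and on the $g_s,g_s'$ with $s<t$. With $G=[g_1\cdots g_k]$ and $G'=[g_1'\cdots g_k']$, the support of the output is*
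$$q=Gc+n^{-1/2}\,V(\eta G+\vartheta G')^{\mathsf T}p+e,\tag{10}$$
*where $|e|\le9\sqrt n$ with probability at least $1-Ce^{-n/2}$.*

**Proof.** Consider a one-way process. By (G3) and orthogonal invariance, $Xv_t$ has independent Gaussian components given the past. Along $v_s$ with $s<t$, the mean is $\eta\,v_t\cdot Xv_s$ and the variance is $\bar\eta^2$. Along $v_t$, the mean is zero and the variance is $1+\eta$. On the orthogonal complement it is standard. We may therefore generate the answers as
$$Xv_t=g_t+\sum_{s<t}\bigl[\eta\,v_t\cdot g_s+(\bar\eta-1)\,v_s\cdot g_t\bigr]v_s+\bigl(\sqrt{1+\eta}-1\bigr)(v_t\cdot g_t)\,v_t ,$$
since this rule gives $v_t\cdot Xv_s=v_t\cdot g_s$ for $s<t$.

Let $U$ be the upper triangular part of $V^{\mathsf T}G$, diagonal included. Its entries $v_s\cdot g_t$ with $s\le t$ are independent standard normals. The rule reads
$$XV=G+\eta VG^{\mathsf T}V+V(U'-\eta U^{\mathsf T}),$$
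where $U'$ is obtained by multiplying the entries of $U$ by constants of modulus at most 1. By (G2), both $U$ and $U'$ have norm at most $3\sqrt n$ with the required probability. Multiplying by $c$ gives (10) with $|e|\le6\sqrt n$. The matrix $G'$ plays no part here.

For a two-way process, write $X=\eta_+X_++\eta_-X_-$ with $\eta_\pm=\sqrt{(1\pm\eta)/2}$. The matrices $X_\pm$ are independent and follow (2) with parameters $\pm1$. We may assume that each round reveals $X_+v_t$ and $X_-v_t$. Apply the construction to both, obtaining independent matrices $G_\pm$. Put
$$G=\eta_+G_++\eta_-G_-,\qquad G'=\eta_-G_+-\eta_+G_- .$$
These are independent standard Gaussian matrices, and $\eta_+G_+-\eta_-G_-=\eta G+\bar\eta G'$. Adding the two representations with weights $\eta_\pm$ gives (10). ∎

Write $\hat G=[G\ G']$. For $u\in\mathbb R^{2k}$, let $u_{<t}$ keep only the coordinates belonging to rounds before $t$. For each $t\le k$, fix a $1/2$-net $\mathcal N_t$ of the unit sphere of $\mathbb R^t\subseteq\mathbb R^k$ with at most $5^t$ points. To $d\in\mathcal N_t$ we attach a list of object–label pairs,
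$$\Lambda(d)=\{a:\sqrt n\,(Vd)_a\ge1/\sqrt L\}.$$
It has at most $Ln$ members.

**Lemma 4.2.** *With $\rho=C(1+\kappa\sqrt\delta)$, the following hold with probability at least $1-Ce^{-n/2}$.*

*(i) For every unit $u\in\mathbb R^{2k}$, the vector $x=\hat Gu$ satisfies*
$$\sum_i\bigl[(\max x_i-\kappa)^2+(\psi(x_i)-\kappa)^2\bigr]\le\rho^2n .$$

*(ii) For all $t\le k$ and $d\in\mathcal N_t$, the submatrix of $\hat G$ with rows in $\Lambda(d)$ and columns from rounds $t,\dots,k$ has norm at most $6\sqrt{Ln}$.*

**Proof.** For fixed $u$, the vector $x$ is standard Gaussian. The square root of the sum in (i) is 2-Lipschitz in $x$, and has mean at most $C\sqrt n$ by (4). Apply (G1) on an $m^{-1/2}$-net of the sphere with at most $(3\sqrt m)^{2k}\le e^{C\delta\kappa^2n}$ points. By (G2), $\|\hat G\|\le3\sqrt{nm}$, so passing from the net to the sphere costs at most $6\sqrt n$.

In (ii), the list is determined before $g_t,g_t'$ are drawn. The submatrix is therefore conditionally standard Gaussian. Use (G2) with $x=3\sqrt n$, and a union bound over at most $2\cdot5^n$ lists. ∎

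The next lemma extracts an order in which the labels were, in effect, chosen. The *mass* of a non-negative vector is the sum of its entries.

**Lemma 4.3.** *On the event of Lemma 4.2, we can write $p=p^1+\dots+p^L$, with each $p^l$ non-negative and of mass $n/L$, and choose $t_1,\dots,t_L\in\{1,\dots,k+1\}$, so that:*

*(a) $\sum_{s<t_l}(v_s\cdot r)^2\le16n/L$ whenever $0\le r\le p^l+\dots+p^L$;*

*(b) for every $u\in\mathbb R^{2k}$,*
$$p^l\cdot\hat Gu\le\frac{n\kappa}L\,|u_{<t_l}|+n\Bigl(\frac\rho{\sqrt L}+6\Bigr)|u| .$$

**Proof.** Suppose that $p^1,\dots,p^{l-1}$ have been chosen, and let $\tilde p\ge0$ be what remains of $p$. Let $t_l$ be the first $t$ for which some $r$ with $0\le r\le\tilde p$ has $\sum_{s\le t}(v_s\cdot r)^2>16n/L$. If there is none, put $t_l=k+1$ and take any $0\le p^l\le\tilde p$ of mass $n/L$. In both cases (a) holds.

If $t_l\le k$, some $d\in\mathcal N_{t_l}$ gives $x\cdot r>2n/\sqrt L$, where $x=\sqrt n\,Vd$. The coordinates outside $\Lambda(d)$ contribute at most $n/\sqrt L$ to this product. Since $|x|=\sqrt n$, the Cauchy–Schwarz inequality yields
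$$\sum_{a\in\Lambda(d)}\tilde p_a\ge\sum_{a\in\Lambda(d)}r_a^2>n/L .$$
We can thus choose $0\le p^l\le\tilde p$ of mass $n/L$, supported on $\Lambda(d)$.

To prove (b), let $\mu_i\le1$ be the mass that $p^l$ gives to object $i$. Then $\sum_i\mu_i^2\le n/L$, and Lemma 4.2(i) gives
$$p^l\cdot\hat Gu_{<t_l}\le\sum_i\mu_i\max(\hat Gu_{<t_l})_i\le\Bigl(\frac{n\kappa}L+\frac{n\rho}{\sqrt L}\Bigr)|u_{<t_l}| .$$
The rest of $u$ vanishes if $t_l=k+1$. Otherwise it contributes at most $\sqrt{n/L}\cdot6\sqrt{Ln}\,|u|$, by Lemma 4.2(ii). ∎

### 4.2. The lower bound

**Theorem 4.4.** *Let $p$ be the output of a process with at most $\delta n$ rounds. Put $D=D(p)$ and $\gamma=L^{-1/2}+\sqrt{\delta L}+L/\kappa$. With probability at least $1-Ce^{-n/2}$, we have $\nu(p)\ge(\Delta(p)/C\kappa)^2$ and, for every $L$-step function $w$,*
$$\Delta(p)/\kappa\ge\sqrt D\int_0^1w-H(w)-C\gamma .\tag{11}$$
*If the process is one-way, then on the same event*
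$$\Delta(p)/\kappa\ge\frac{1+\eta}3\,D^{3/2}-\eta\sqrt D-C\gamma .\tag{12}$$

**Proof.** We work on the events of Lemmas 4.1 and 4.2, and first bound the best supports from below. Write (10) as $q=Gc+f$. Lemma 4.2(i) gives $p\cdot\hat Gu\le n(\kappa+\rho)|u|$ for all $u$. Since $\eta^2+\vartheta^2\le1$ and $\rho\le C\kappa$, it follows that $|f|\le C\kappa\sqrt n$. Now
$$\max q_i\ge\psi(q_i)\ge\psi((Gc)_i)-|f_i|/\kappa ,$$
so Lemma 4.2(i) gives
$$\max q_i\ge\kappa\sqrt D-\zeta_i,\qquad\sum_i\zeta_i^2\le C\rho^2n.\tag{13}$$
Applied to $\pm c$, the same lemma gives $\sum_i\max_\lambda q_i(\lambda)^2\le C\kappa^2n$. The Cauchy–Schwarz inequality in (1) then yields $\Delta\le C\kappa\sqrt\nu$, which is the first claim.

Next we bound from above the support that $p$ collects. Put $p^w=\sum_lw_lp^l$ and
$$u^l=n^{-1/2}\bigl(V^{\mathsf T}(w_lp+\eta p^w),\ \vartheta V^{\mathsf T}p^w\bigr),$$
so that $|u^l|\le3$. Equation (10) gives the identity
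$$p^w\cdot q=\sum_lp^l\cdot\hat Gu^l+p^w\cdot e .$$
In $u^l_{<t_l}$, separate the pieces $p^{l'}$ with $l'\ge l$ from those with $l'<l$. By Lemma 4.3(a), the former contribute a vector of norm at most $12/\sqrt L$. The latter contribute a vector of norm at most $h_l$. To see this, note that $\sum_{l'}p^{l'}_a\le1$ for every $a$, so that for any real numbers $\xi_{l'}$,
$$\Bigl|\sum_{l'<l}\xi_{l'}p^{l'}\Bigr|^2\le\sum_a\sum_{l'<l}\xi_{l'}^2\,p^{l'}_a=\frac nL\sum_{l'<l}\xi_{l'}^2 .$$
Summing Lemma 4.3(b) over $l$ now gives
$$p^w\cdot q/n\le\kappa H_L(w)+C\kappa\gamma .\tag{14}$$

Since $0\le p^w\le p$,
$$\Delta(p)\ge\frac1n\sum_{i,\lambda}p_i^w(\lambda)\bigl(\max q_i-q_i(\lambda)\bigr).$$
The mass of $p^w$ is $n\int w$. Hence (13), (14) and (9) prove (11).

For (12), take $w\equiv1$. Then $u^l=((1+\eta)c,0)$, and so
$$|u^l_{<t_l}|\le(1+\eta)\sqrt{\min\{D,(l-1)/L\}}+12/\sqrt L .$$
We may therefore replace $H_L(w)$ in (14) by
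$$(1+\eta)\int_0^1\sqrt{\min\{D,x\}}\,dx=(1+\eta)\bigl(\sqrt D-D^{3/2}/3\bigr).$$
This gives (12). ∎

The error $\gamma$ can be made as small as we please by choosing $L$ large, and then $\delta$ small and $m$ large.

## 5. Sequential relaxation and the thresholds

We now construct processes that meet these bounds. Divide the objects into blocks $I_1,\dots,I_L$ of equal size. If $L$ does not divide $n$, the remaining objects receive label 1 at the end. Since $\|R\|\le3\sqrt m$ w.h.p., this changes the mean-square errors below by $o(1)$, and we ignore it.

A *plan* is a family of numbers $\alpha_{ll'},\beta_{ll'}$, for $l'<l$, such that
$$s_l^2:=\frac1L\sum_{l'<l}(\alpha_{ll'}^2+\beta_{ll'}^2)\le1\quad\text{for all }l .$$
We require $\beta=0$ when $\vartheta=0$. Otherwise let $R^\circ=(R^{\mathsf T}-\eta R)/\bar\eta$.

The blocks are labeled in order. Let $v^l\in\mathbb R^{nm}$ be the indicator vector of the labels chosen in $I_l$. An object $i\in I_l$ takes the label $\sigma_i$ that maximizes the score
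$$S_i=\sum_{l'<l}\bigl[\alpha_{ll'}(Rv^{l'})_i+\beta_{ll'}(R^\circ v^{l'})_i\bigr]+\sqrt{1-s_l^2}\;Z_i ,$$
where the $Z_i\in\mathbb R^m$ are independent standard Gaussian seeds. The output is $p=\sum_lv^l\in K^*$. The process takes $L$ rounds, and it is one-way if $\beta=0$. Define
$$A_l=\frac1L\sum_{l'<l}\alpha_{ll'},\qquad y_l=A_l+\frac1L\sum_{l'>l}(\eta\alpha_{l'l}+\bar\eta\beta_{l'l}).\tag{15}$$
In units of $\kappa$, the first term of $y_l$ is the support that an object secures when it chooses. The second is the support returned to it by later objects.

**Proposition 5.1.** *For every plan, w.h.p. there are numbers $\varepsilon_i\ge0$ with $n^{-1}\sum_i\varepsilon_i^2\le C$ such that*
$$b_i-o_i\le\kappa(1-y_l)+\varepsilon_i\qquad(i\in I_l).$$

**Proof.** Off the diagonal, each entry of $R^\circ$ has variance $1/n$ and is uncorrelated with the same entry of $R$. For a fixed labeling $\sigma$, different scores $S_i(\lambda)$ involve different pairs of transposed entries. They are thus uncorrelated linear forms of unit variance. By (G3), the actual scores are independent standard normals, and we may compute the law of $q$ given all the scores by linear regression with $\sigma$ fixed.

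Let $i\in I_l$ and $\lambda\ne\sigma_i$. The only score correlated with $q_i(\lambda)$ is $S_i(\lambda)$, and the covariance is $A_l$. Different such supports involve disjoint pairs of entries. Given the scores, the residuals $q_i(\lambda)-A_lS_i(\lambda)$ are therefore independent centered normals of variance $1-A_l^2$. Add one more such residual for $\lambda=\sigma_i$. This shows that $b_i$ is at most the maximum of $m$ independent standard normals, independently over $i$. By (4) and the law of large numbers, $n^{-1}\sum_i(b_i-\kappa)_+^2\le C$ w.h.p.

For the chosen label, regression gives
$$o_i=A_l\max S_i+\frac1n\sum_{l'>l}(\eta\alpha_{l'l}+\bar\eta\beta_{l'l})\sum_{j\in I_{l'}}\max S_j+\xi_i .$$
By (3), the vector $\xi$ is conditionally centered Gaussian with covariance at most $2I$. So $|\xi|^2\le3n$ w.h.p. The Cauchy–Schwarz inequality gives $|A_l|\le1$ and $L^{-1}\sum_l(y_l-A_l)^2\le1$. Using (4) and the law of large numbers again, we find that $o_i-\kappa y_l$ has mean square at most $C$ over the objects, w.h.p. Take $\varepsilon_i=(b_i-\kappa)_++|o_i-\kappa y_l|$. ∎

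### 5.1. One-way processes

The *greedy process* has $L=\lceil\kappa^2\rceil$, $\alpha_{ll'}=\sqrt{L/(l-1)}$ and $\beta=0$. The first block is labeled at random. Every other object takes the label best supported by the earlier blocks. The rule does not depend on $\eta$.

**Theorem 5.2.** *Let $-1\le\eta\le1$.*

*(a) With high probability, the greedy process gives*
$$\Delta\le\kappa\,\frac{(1-2\eta)_+}3+C .$$
*If $\eta>1/2$ and $g=(2\eta-1)\kappa$, then w.h.p. all but a fraction $Cg^{-2/3}$ of the objects are strictly consistent, and $\Delta\le Cg^{-1/3}$.*

*(b) For every $\varepsilon>0$ there are $\delta>0$ and $m_0$ with the following property. If $m\ge m_0$, every one-way process with at most $\delta n$ rounds and unambiguous output has*
$$\Delta\ge\kappa\Bigl(\frac{1-2\eta}3-\varepsilon\Bigr)$$
*with probability at least $1-Ce^{-n/2}$. If $\eta<1/2$ and $\varepsilon\le(1-2\eta)/6$, then on the same event $\nu\ge(1-2\eta)^2/C$.*

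**Proof.** Put $x_l=(l-1)/L$. By (15),
$$y_l=\sqrt{x_l}+\eta\sum_{s=l}^{L-1}(sL)^{-1/2}.$$
The sum is within $2/\sqrt L\le2/\kappa$ of $2(1-\sqrt{x_l})$. After increasing each $\varepsilon_i$ by 2, Proposition 5.1 becomes
$$b_i-o_i\le\kappa(1-2\eta)(1-\sqrt{x_l})+\varepsilon_i .\tag{16}$$
Averaging positive parts gives the first bound, since $\int_0^1(1-\sqrt x)\,dx=1/3$.

Now let $\eta>1/2$. An object that is not strictly consistent has $\varepsilon_i\ge g(1-x_l)/2$. For any $s>0$, at most a fraction $s$ of the objects have $1-x_l\le s$. By Markov's inequality, the fraction not strictly consistent is at most $s+C/(gs)^2$. Take $s=g^{-2/3}$. Each such object contributes at most $\varepsilon_i$ to the sum in (1), so the Cauchy–Schwarz inequality gives $\Delta\le Cg^{-1/3}$.

Part (b) is Theorem 4.4, using (12) with $D=1$. ∎

Inequality (16) explains the value $1/2$. After an object chooses at stage $x$, the support of its best rival rises by $1-\sqrt x$, in units of $\kappa$. Its own support rises by $2\eta(1-\sqrt x)$. Part (b) says that no other rule improves this balance on average.

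### 5.2. Two-way processes

**Theorem 5.3.** *Let $-1\le\eta\le1$ and $\varepsilon>0$. There are $L$, $\delta>0$ and $m_0$ such that, for $m\ge m_0$:*

*(a) some two-way process with $L$ rounds and unambiguous output has $\Delta\le\kappa(E(\eta)+\varepsilon)$ w.h.p.;*

*(b) every two-way process with at most $\delta n$ rounds and unambiguous output has $\Delta\ge\kappa(E(\eta)-\varepsilon)$ with probability at least $1-Ce^{-n/2}$.*

*There is a constant $\eta_*\in[1/3,\,0.49]$ such that $E(\eta)>0$ exactly when $\eta<\eta_*$. For $\eta>\eta_*$, the process in (a) can be chosen to make all but a fraction $\varepsilon$ of the objects strictly consistent w.h.p.*

**Proof.** For (b), choose $w$ nearly attaining (8), approximate it in $L^2$ by an $L$-step function with $L$ large, and apply (11).

For (a), Eq. (15) gives
$$\frac1L\sum_lw_ly_l=\frac1{L^2}\sum_{l'<l}\bigl[\alpha_{ll'}(w_l+\eta w_{l'})+\beta_{ll'}\bar\eta w_{l'}\bigr].$$
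The maximum of this expression over plans is $H_L(w)$. Plans form a compact convex set. For any targets $z_l$, the minimax theorem therefore gives
$$\min_{\text{plans}}\frac1L\sum_l(z_l-y_l)_+=\max_{w\in[0,1]^L}\Bigl\{\frac1L\sum_lw_lz_l-H_L(w)\Bigr\}.\tag{17}$$
With $z_l=1$, this is at most $E(\eta)+2/\sqrt L$ by (9). Proposition 5.1 now proves (a).

Write $H(w;\eta)$ to show the parameter. It is non-decreasing and concave in $\eta$, and continuous in $\eta$ uniformly in $w$. Hence $E$ is non-negative, continuous and non-increasing. It remains to locate its first zero $\eta_*$ and to prove the last claim.

*Lower bound on $\eta_*$.* Let $w>0$, and put $W(x)=\int_0^xw$ and $Q(x)=\int_0^xw^2$. The inner integral in (7) is $B=xw^2+2\eta wW+Q$. Using $\sqrt B\le(B+w^2)/(2w)$ and $\int W=\int(1-x)w$, we obtain
$$2\Bigl(\int w-H(w)\Bigr)\ge(1-2\eta)\int(1-x)w-\int Q/w .$$
Take $w=\tau^2(1-x+\tau)^{-2}$. Then $Q/w\le\tau^2/(3(1-x+\tau))$. As $\tau\to0$, the right side is at least
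$$\tau^2\bigl[(2/3-2\eta)\log(1/\tau)-O(1)\bigr].$$
So $E(\eta)>0$ for $\eta<1/3$.

*Upper bound on $\eta_*$.* Take $\eta=0.49$ and $\theta=0.1$. For $x'<x$, put
$$\alpha(x,x')=\frac{1-\theta^2(1-x)}{\sqrt x},\qquad\beta(x,x')=\theta\,\mathbf 1\{x'\ge2x-1\}.$$
Then $\int_0^x(\alpha^2+\beta^2)\,dx'\le1$. By the Cauchy–Schwarz inequality, $H(w)\ge\int wy$, where
$$y(x)=\int_0^x\alpha(x,x')\,dx'+\int_x^1\bigl[\eta\alpha(x',x)+\bar\eta\beta(x',x)\bigr]dx' .$$
Evaluating the integrals gives
$$y(x)\ge\sqrt x-\theta^2(1-x)+2\eta(1-\theta^2)(1-\sqrt x)+\bar\eta\theta(1-x)/2 .$$
Since $1-\sqrt x\le1-x$,
$$y(x)-1\ge(1-x)\bigl[\bar\eta\theta/2-(1-2\eta)-2\theta^2\bigr]\ge0 .$$
Hence $E(0.49)=0$.

*Strict consistency.* For $\eta>\eta_*$, write $\eta=(1-\theta)\eta_*+\theta$ with $0<\theta\le1$. The Cauchy–Schwarz inequality gives $H(w;1)\ge\int w(x)(2-\sqrt x)\,dx$. Also $H(w;\eta_*)\ge\int w$. By concavity,
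$$H(w;\eta)\ge\int_0^1 w(x)\bigl[1+\theta(1-\sqrt x)\bigr]dx .$$
Apply (17) with $z_l=1+\theta(1-\sqrt{l/L})$. Some plan has $L^{-1}\sum_l(z_l-y_l)_+\le2/\sqrt L$. For any $s>0$, all but a fraction $s+1/L+8/(\theta s\sqrt L)$ of its blocks then have $y_l\ge1+\theta s/4$. By Proposition 5.1, the objects in those blocks that are not strictly consistent make up at most a fraction $C/(\theta s\kappa)^2$ of all objects. Choose $s$ small, then $L$ large, then $m$ large. Since $z_l\ge1$, this plan also satisfies (a). ∎

## 6. The continuous-time models and their discretizations

In this section the schemes are run with 1 added to every coefficient, which makes all coefficients positive w.h.p.

Let $R^\triangledown$ keep $r_{ij}(\lambda,\mu)$ when $j$ lies in an earlier block than $i$, and replace it by zero otherwise. The blocks are those of the greedy process. A product with $R^\triangledown$ costs at most $L$ one-way rounds.

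**Proposition 6.1.** *Run (5), (6) or the classical scheme on $R^\triangledown$. Start the first block at independent uniformly random labels, and all other objects in the interior of their simplices. With high probability the trajectory converges to the greedy labeling. Its limit therefore satisfies Theorem 5.2(a) for the full matrix $R$.*

**Proof.** The first block does not move. Suppose that the earlier blocks converge. Then the support vector of an object in the next block converges, and its limit almost surely has a unique best label $\sigma$. Under (5), the derivative of $\log(p_i(\sigma)/p_i(\lambda))$ is $q_i(\sigma)-q_i(\lambda)$. For $\lambda\ne\sigma$ this is eventually bounded below by a positive constant. Under (6) it is divided by a bounded positive quantity. In the classical scheme the increment is $\log(q_i(\sigma)/q_i(\lambda))$. In each case $p_i(\sigma)\to1$, and induction over the blocks completes the proof. ∎

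The lower bound extends to the exact flows on the full matrix, although they evaluate the support at a continuum of times.

**Proposition 6.2.** *For every $\varepsilon>0$ and all sufficiently large $m$, there is $c>0$ with the following property. From any initial labeling independent of $R$, w.h.p. the inequality*
$$\Delta(p)/\kappa\ge\frac{1+\eta}3\,D(p)^{3/2}-\eta\sqrt{D(p)}-\varepsilon$$
*holds along (5) for all $t\le cn^{1/4}$, and along (6) for all $t\le cn^{5/4}$. It also holds for the first $cn$ iterates of the classical scheme and of the Euler and fourth-order Runge–Kutta discretizations, as long as these lie in $K$.*

**Proof.** For the discrete schemes, apply (12) to each iterate and take a union bound.

For the flows, write $p_i(\lambda)\propto p_i^0(\lambda)e^{z_i(\lambda)}$, where $p^0$ is the initial labeling. Both models take the form $\dot z=F(z)$. For (5) we have $F_i=(Rp)_i$. For (6), after dividing time by $n$, we have
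$$F_i=\frac{(Rp)_i}{1+p_i\cdot(Rp)_i/n}.$$
Assume that $\|R\|\le3\sqrt m$ and that $n$ is large. Then $|(Rp)_i|^2\le9mn$ for real $z$, so $F$ has a Lipschitz constant $C_m$ independent of $n$. On the complex ball of radius 1 around a real point, $\sum_\lambda|p_i(\lambda)|\le1/\cos1<2$. There $F$ is holomorphic, and $|F|\le M=12\sqrt{mn}$.

The solution through a real point is thus holomorphic for $|t|<1/M$, and stays in that ball. By Cauchy's estimates, its Taylor polynomial of degree $d$ has error at most $2^{-d}$ at step $1/(2M)$. The coefficients are computed recursively with $d$ products by $R$.

Up to time $T\ge1$, the accumulated error is at most $(2MT+1)2^{-d}e^{C_mT}$. This is below 1 for some $d=O_m(T+\log n)$. The simulation then takes $O_m(\sqrt n\,T(T+\log n))$ rounds, which is less than $\delta n$ if $T=cn^{1/4}$ with $c$ small.

Apply (12) at every grid point and take a union bound. Each point of the true trajectory is within distance 2 of a simulated one. Such a displacement changes $\Delta$ and $D$ by $O_m(n^{-1/2})$. ∎

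For $\eta<1/2$ and large $m$, these trajectories therefore cannot be both nearly unambiguous and nearly consistent during the stated periods.

## 7. Conclusions

On large Gaussian problems with many labels, relaxation needs a correlation of one half between each compatibility and its transpose. Above this value, the continuous-time models run on a block triangular part of the matrix make almost every object strictly consistent. Below it, every one-way process with a small linear number of rounds and unambiguous output leaves a positive fraction of the objects inconsistent. Access to the transposed matrix lowers the threshold, but not below one third, although nearly consistent labelings exist for every positive correlation.

We do not know the numerical value of $\eta_*$, or whether the unmodified schemes succeed for all $\eta>1/2$. The lower bound uses Gaussian coefficients in an essential way. It also remains open whether, for fixed $m$ and $1/2<\eta<1$, a one-way process with $o(n)$ rounds can make the inconsistent fraction tend to zero.
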